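\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Convergence Proof for a Spectral Conjugate Gradient Algorithm Based on a Weighted Length of the Search Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Wu, Wang and Zhang proved that a spectral conjugate gradient algorithm with a modified Wolfe line search is globally convergent for nonconvex functions. We give a short and self-contained proof of their theorem. The length of the search direction is multiplied by an exponential weight depending on the current iterate. If the gradients stay away from zero, each iteration at least halves this weighted length, up to an additive constant. The directions are therefore bounded, which the line search does not allow. This one-step inequality replaces the usual analysis of blocks of consecutive iterations. The proof needs no estimate of the secant correction, no Zoutendijk condition and no Lipschitz continuity of the gradient.

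\medskip
\noindent{\bf Keywords:} spectral conjugate gradient method; Wolfe line search; nonconvex problems; global convergence; Lyapunov function

\section{Introduction}

Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable, with gradient $g$. We are concerned with the problem
\begin{equation}\label{problem}
\min_{x\in\mathbb{R}^n} f(x).
\end{equation}
A spectral conjugate gradient (CG) method \cite{BM} for \eqref{problem} generates the sequences
\begin{gather}
x_{k+1}=x_k+\alpha_kd_k,\label{iter}\\
d_{k+1}=-\theta_{k+1}g_{k+1}+\beta_{k+1}d_k,\qquad d_0=-g_0,\label{dir}
\end{gather}
from step sizes $\alpha_k>0$, spectral parameters $\theta_{k+1}$ and conjugate parameters $\beta_{k+1}$. Throughout, $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm. As usual, global convergence means that $\liminf_{k\to\infty}\|g_k\|=0$, unless some $g_k$ vanishes.

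In 1992, Gilbert and Nocedal \cite{GN} introduced the standard way of proving global convergence on nonconvex functions for methods of Polak--Ribi\`ere or Hestenes--Stiefel type. They assume that $\|g_k\|$ is bounded away from zero and that $\beta_{k+1}\ge0$ has Property (*), meaning that it is bounded and is small whenever $s_k$ is short. Their proof has three stages. First, the Zoutendijk condition \cite{Z} gives
\begin{equation}\label{slow}
\sum_{k\ge1}\left\|\frac{d_k}{\|d_k\|}-\frac{d_{k-1}}{\|d_{k-1}\|}\right\|^2<\infty .
\end{equation}
Second, an estimate of products of the $\beta_k$ yields arbitrarily long and late blocks of iterations in which more than half of the steps are long. Third, \eqref{slow} makes the steps of such a block nearly parallel, so the iterates leave the bounded level set. Property (*) is still the tool used in current work; see, for example, \cite{KD}.

In 2005, Hager and Zhang \cite{HZ} treated a truncated parameter that may be negative. Their version of the argument is the most direct one known to us. It also starts from \eqref{slow}, and bounds the total step length in each late block of a suitable size. It then applies the arithmetic--geometric mean inequality block by block to show that $\{d_k\}$ is bounded.

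Dai and Kou \cite{DK} later recommended the related parameter
\begin{equation}\label{DK}
\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\frac{\|y_k\|^2\,g_{k+1}^Td_k}{(d_k^Ty_k)^2},
\end{equation}
and Jian et al.\ \cite{J} built a spectral method on it that converges for uniformly convex functions. In 2023, Wu, Wang and Zhang \cite{WWZ} replaced $y_k$ in \eqref{DK} by a modified secant vector, truncated the result, and adapted the Wolfe conditions accordingly. Their main result \cite[Theorem 3.3]{WWZ} is the global convergence of this algorithm, called SCGMMWLS, when the level set is bounded and the gradient is Lipschitz continuous near it. They bound the secant correction, prove the Zoutendijk condition, \eqref{slow} and Property (*), and then refer to \cite{GN} for the two remaining stages.

Our proof shares with \cite{HZ} the aim of bounding $\{d_k\}$, but compares only two successive iterations. We measure a direction $d$ at a point $x$ by the weighted length
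\begin{equation}\label{V}
V(x,d)=\|d\|\exp\left(-\lambda\frac{x^Td}{\|d\|}\right),\qquad V(x,0)=0,
\end{equation}
where $\lambda>0$ is a constant. A step $s$ along $d$ multiplies $V$ by exactly $e^{-\lambda\|s\|}$. The conjugate parameter can be large only after a long step, and this factor then compensates for it. Exponential weights are familiar from Gronwall-type estimates, but we are not aware of an earlier use of \eqref{V} for CG methods. A second simplification is that the secant correction cancels from the numerators of the conjugate parameter, so its size never has to be estimated.

Section 2 states the algorithm and derives its descent property. Section 3 proves the convergence theorem, and Section 4 concludes. No result from the literature is used in the proofs.

\section{The spectral CG algorithm and its line search}

\subsection{The search direction and the modified Wolfe conditions}

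The definitions in this subsection are those of \cite{WWZ}. Fix $0<\rho<\sigma<1$ and an integer $m\ge3$; the value $m=\infty$ is also allowed, with $m/(m-2)$ read as $1$. Put $C=(\sigma-\rho)/(1-2\rho+\sigma)$ and $\mu_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k$. The modified secant vector is
\begin{equation}\label{z}
z_k=y_k+t_ks_k,\qquad
t_k=\begin{cases}
\dfrac{m}{m-2}\,\dfrac{\mu_k}{\|s_k\|^2},&\text{if }\mu_k>0,\\[3mm]
C\,\dfrac{\mu_k}{\|s_k\|^2},&\text{if }\mu_k\le0.
\end{cases}
\end{equation}
The conjugate parameter is $\beta_{k+1}=\max\{\beta^L_{k+1},\beta^R_{k+1}\}$, where
\begin{equation}\label{beta}
\beta_{k+1}^L=\frac{g_{k+1}^Tz_k}{d_k^Tz_k}-\frac{\|z_k\|^2\,g_{k+1}^Td_k}{(d_k^Tz_k)^2},\qquad
\beta_{k+1}^R=\frac{g_k^Td_k}{\|d_k\|^2}.
\end{equation}
Given constants $\eta,\tau>0$, the spectral parameter is
\begin{equation}\label{theta}
\theta_{k+1}=\frac{s_k^Tg_{k+1}+\beta_{k+1}d_k^Tz_k}{g_{k+1}^Tz_k}
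\end{equation}
if this quotient is defined and lies in $[\frac14+\eta,\tau]$, and $\theta_{k+1}=1$ otherwise. We use only the bounds
\begin{equation}\label{thetabound}
\tfrac14+\eta\le\theta_{k+1}\le\tau,\qquad 0<\eta\le\tfrac34 .
\end{equation}
For unusual choices of the constants, these hold after renaming $\min\{\eta,\frac34\}$ as $\eta$ and $\max\{\tau,1\}$ as $\tau$.

The step size is any $\alpha_k>0$ satisfying the modified Wolfe conditions
\begin{gather}
f_{k+1}\le f_k+\rho\alpha_kg_k^Td_k,\label{W1}\\
\left(g_{k+1}+\min\{t_k,0\}s_k\right)^Td_k\ge\sigma g_k^Td_k.\label{W2}
\end{gather}
The method is summarized in Algorithm \ref{alg}. Since our subject is its limiting behavior, the stopping tolerance is zero and there is no iteration limit.

\begin{algorithm}[htb]
\caption{SCGMMWLS \cite{WWZ}}\label{alg}
\begin{algorithmic}[1]
\State Choose $x_0\in\mathbb{R}^n$, and let $d_0=-g_0$, $k=0$.
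\State Terminate if $g_k=0$.
\State Find $\alpha_k>0$ satisfying \eqref{W1} and \eqref{W2}, and form $x_{k+1}$ by \eqref{iter}.
\State Form $d_{k+1}$ by \eqref{dir}, with the parameters defined above.
\State Increase $k$ by one and return to step 2.
\end{algorithmic}
\end{algorithm}

\subsection{The descent property}

Apart from the continuous differentiability of $f$, we make a single assumption.

\begin{assum}\label{A}
The set $S=\{x\in\mathbb{R}^n:f(x)\le f(x_0)\}$ is bounded.
\end{assum}

Then $S$ is compact. Hence $f$ is bounded below, $g$ is uniformly continuous on $S$, and there are positive constants $M$ and $\gamma$ with
\begin{equation}\label{bounds}
\|x\|\le M,\qquad\|g(x)\|\le\gamma\qquad\text{for all }x\in S.
\end{equation}

Since $s_k^Td_k\ge0$, condition \eqref{W2} remains true when $\min\{t_k,0\}$ is replaced by $0$ or by $t_k$. This gives
\begin{equation}\label{curv}
g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad d_k^Tz_k\ge-(1-\sigma)g_k^Td_k .
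\end{equation}

Next we rewrite $\beta^L_{k+1}$. Suppose that $d_k^Tz_k>0$. The vectors $z_k$ and $y_k$ differ by a multiple of $d_k$, so they have the same component $p_k$ orthogonal to $d_k$. With $q_k=p_k/(d_k^Tz_k)$, we have the orthogonal decomposition
\[
\frac{z_k}{d_k^Tz_k}=\frac{d_k}{\|d_k\|^2}+q_k .
\]
When this is substituted into \eqref{beta}, the two terms $g_{k+1}^Td_k/\|d_k\|^2$ cancel. We obtain
\begin{equation}\label{q}
\beta_{k+1}^L=g_{k+1}^Tq_k-\|q_k\|^2g_{k+1}^Td_k,\qquad
\|q_k\|\le\frac{\|y_k\|}{d_k^Tz_k}.
\end{equation}

The following lemma is known \cite{J,WWZ}, and the completion of the square in its proof goes back to \cite{HZ}.

\begin{lemma}\label{descent}
At every iteration of Algorithm \ref{alg},
\begin{equation}\label{sd}
g_k^Td_k\le-\eta\|g_k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $k=0$ this holds because $\eta\le1$. Suppose it holds for some $k$ with $g_k\neq0$. Then $\beta^R_{k+1}<0$, and $d_k^Tz_k>0$ by \eqref{curv}. Setting $a=(g_{k+1}^Td_k)q_k$, we get from \eqref{q} that
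\[
\beta^L_{k+1}\,g_{k+1}^Td_k=g_{k+1}^Ta-\|a\|^2\le\tfrac14\|g_{k+1}\|^2 .
\]
As $\beta^R_{k+1}<0$, the number $\beta_{k+1}$ lies between $0$ and $\beta_{k+1}^L$. So $\beta_{k+1}g_{k+1}^Td_k\le\frac14\|g_{k+1}\|^2$ as well, and \eqref{dir} and \eqref{thetabound} give \eqref{sd} for $k+1$.
\end{proof}

By \eqref{W1} and \eqref{sd}, the values $f_k$ decrease and all iterates lie in $S$.

\begin{remark}
An admissible step size always exists, as shown in \cite{WWZ}. For completeness, let $\alpha_k$ be the least $\alpha>0$ with $g(x_k+\alpha d_k)^Td_k=\rho g_k^Td_k$, which exists because $g_k^Td_k<0$ and $f$ is bounded below. Integration gives \eqref{W1}, and hence $\mu_k\ge(1-\rho)g_k^Ts_k$. Since $0<C(1-\rho)\le\sigma-\rho$, it follows that $\min\{t_k,0\}s_k^Td_k\ge(\sigma-\rho)g_k^Td_k$, which yields \eqref{W2}.
\end{remark}

\section{The proof of global convergence}

If Algorithm \ref{alg} does not terminate and $\liminf_{k\to\infty}\|g_k\|>0$, then for some $\xi>0$
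\begin{equation}\label{contra}
\|g_k\|\ge\xi\qquad\text{for all }k\ge0 .
\end{equation}
We rule this out with the help of two lemmas. The first is a one-sided form of Property (*) of \cite{GN}.

\begin{lemma}\label{growth}
Under Assumption \ref{A} and \eqref{contra}, there is a constant $\lambda>0$ such that
\begin{equation}\label{expbound}
\beta_{k+1}\le\tfrac12e^{\lambda\|s_k\|}\qquad\text{for all }k\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{curv}, \eqref{sd} and \eqref{contra},
\[
d_k^Tz_k\ge(1-\sigma)\eta\xi^2,\qquad -g_{k+1}^Td_k\le\frac{\sigma}{1-\sigma}\,d_k^Tz_k .
\]
Inserting these into \eqref{q} and using $\|y_k\|\le2\gamma$, we find
\[
\beta_{k+1}^L\le\left(\gamma+\frac{\sigma}{1-\sigma}\|y_k\|\right)\|q_k\|\le c\|y_k\|,
\qquad c=\frac{(1+\sigma)\gamma}{(1-\sigma)^2\eta\xi^2}.
\]
Since $\beta_{k+1}^R<0$, we also have $\beta_{k+1}\le c\|y_k\|\le2c\gamma$. By uniform continuity, there is $\delta>0$ such that $c\|y_k\|\le\frac12$ whenever $\|s_k\|\le\delta$. Thus \eqref{expbound} holds for any $\lambda>0$ with $\frac12e^{\lambda\delta}\ge2c\gamma$.
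\end{proof}

The second lemma is the main step. It involves neither the objective function nor the line search.

\begin{lemma}\label{key}
Let $M,W,\lambda$ be positive constants. Suppose that, for all $k\ge0$,
\[
x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=b_kd_k+w_k,
\]
where $\alpha_k>0$, $d_k\ne0$, $\|x_k\|\le M$, $\|w_k\|\le W$ and $0\le b_k\le\frac12e^{\lambda\|s_k\|}$. Then $\{d_k\}$ is bounded.
\end{lemma}

\begin{proof}
Let $V$ be given by \eqref{V}. For $\|x\|\le M$, $d\neq0$ and $u=d/\|d\|$, the gradient
\[
\nabla_dV(x,d)=e^{-\lambda x^Tu}\left(u-\lambda(I-uu^T)x\right)
\]
has norm at most $K=(1+\lambda M)e^{\lambda M}$. As $V(x,\cdot)$ is also continuous at $0$, it is Lipschitz continuous on $\mathbb{R}^n$ with constant $K$. Moreover, $V(x,bd)=bV(x,d)$ for $b\ge0$, and $s_k^Td_k/\|d_k\|=\|s_k\|$. Therefore
\begin{equation}\label{contraction}
\begin{split}
V(x_{k+1},d_{k+1})&\le V(x_{k+1},b_kd_k)+KW\\
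&=b_ke^{-\lambda\|s_k\|}\,V(x_k,d_k)+KW\\
&\le\tfrac12V(x_k,d_k)+KW .
\end{split}
\end{equation}
By induction, $V(x_k,d_k)\le\max\{V(x_0,d_0),2KW\}$ for all $k$. The claim follows from $\|d_k\|\le e^{\lambda M}V(x_k,d_k)$.
\end{proof}

We can now prove the theorem of \cite{WWZ}, with its Lipschitz hypothesis omitted.

\begin{theorem}\label{main}
Let $f$ be continuously differentiable and let Assumption \ref{A} hold. Then Algorithm \ref{alg} either terminates at a point with $g_k=0$ or generates an infinite sequence with
\[
\liminf_{k\to\infty}\|g_k\|=0 .
\]
\end{theorem}

\begin{proof}
Suppose instead that \eqref{contra} holds. As in \cite{HZ,WWZ}, we separate the two signs of $\beta_{k+1}$ and write $d_{k+1}=b_kd_k+w_k$ with
\[
b_k=\max\{\beta_{k+1},0\},\qquad w_k=-\theta_{k+1}g_{k+1}+\min\{\beta_{k+1},0\}d_k .
\]
From $\beta_{k+1}\ge\beta_{k+1}^R\ge-\|g_k\|/\|d_k\|$ we get $\|w_k\|\le(\tau+1)\gamma$. By \eqref{bounds} and Lemmas \ref{growth} and \ref{key}, the sequence $\{d_k\}$ is bounded.

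By \eqref{W1} and \eqref{sd}, $\rho\eta\xi^2\alpha_k\le f_k-f_{k+1}$. The right-hand side tends to zero because $\{f_k\}$ is decreasing and bounded below. Hence $s_k=\alpha_kd_k\to0$. Uniform continuity then gives $y_k\to0$, and so $d_k^Ty_k\to0$. However, \eqref{curv} and \eqref{sd} imply
\[
d_k^Ty_k\ge-(1-\sigma)g_k^Td_k\ge(1-\sigma)\eta\xi^2>0\qquad\text{for all }k,
\]
which is a contradiction.
\end{proof}

\begin{remark}
Lemma \ref{key} also shortens the proof of the general theorem of Gilbert and Nocedal \cite[Theorem 4.3]{GN}. There $\theta_{k+1}=1$, $\beta_{k+1}\ge0$, and the iterates and gradients are bounded. Under \eqref{contra}, their Property (*) says that $\beta_{k+1}\le b$ for some $b>1$, and that $\beta_{k+1}\le1/(2b)$ when $\|s_k\|$ is below a fixed threshold. This implies \eqref{expbound} for large $\lambda$, so $\{d_k\}$ is bounded. By their sufficient descent hypothesis, $(g_k^Td_k)^2/\|d_k\|^2$ is then bounded away from zero, contrary to their Zoutendijk hypothesis that these terms are summable.
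\end{remark}

\section{Conclusions}

We have proved the global convergence of SCGMMWLS for every continuously differentiable function with a bounded initial level set. The single inequality \eqref{contraction} takes the place of the estimate \eqref{slow}, of the bounds on products of conjugate parameters, and of the analysis of blocks of steps in \cite{GN,HZ}.

Because of the identity \eqref{q}, the correction $t_k$ enters the convergence proof only through \eqref{curv}. Theorem \ref{main} therefore remains valid for arbitrary real numbers $t_k$ and arbitrary spectral parameters satisfying \eqref{thetabound}, provided that the steps satisfy \eqref{W1} and \eqref{W2}. The algorithm itself is unchanged, and we refer to \cite{WWZ} for its numerical performance.

\end{document}
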